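# Rounding the self-concordant Perceptron: a threshold at half of the Perceptron bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to a common denominator, both the Perceptron and the rounded self-concordant Perceptron return an integer vector $v$ such that $AA^Tv>\mathbf 0$. This paper determines how small this vector can be made. Let $N$ be the dimension and $\Omega$ the inverse squared margin. The classical bound $\|v\|_1\le\Omega$ can be replaced by $\Omega/2+\sqrt{N\Omega}/2$. For every $N\ge3$ and arbitrarily large $\Omega/N$, some instances require more than $\Omega/2+\sqrt{N\Omega}/30$.

The computational complexity changes at the same place. For any fixed small $\varepsilon>0$, reaching the second value is NP-hard, even when $\varepsilon\Omega$ is attainable. Reaching the first value is PLS-complete. Allowing an extra $\varepsilon\Omega$ makes the problem polynomial.

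## Claim

The self-concordant Perceptron of Chan-Hon-Tong [5] minimizes $\frac12v^TAA^Tv-\sum_i\log v_i$ and returns the separator $A^Tv$. Its Corollary 2 controls binary sizes by keeping $v^TAA^Tv\le2M$ and rounding $v$ to a common denominator of order $M^2\Omega$. The statements below show how far this rounding, or any other, can shrink the output.

- **Definition 1:** A matrix $A\in\mathbb Q^{M\times N}$ is *separable* if $Ax>\mathbf 0$ for some $x$, and *normalized* if its rows have norm 1. Let $L$ be its binary size and $R$ its largest row norm. For separable $A$, put
$$\Omega_A=R^2\min\{\|\omega\|^2: A\omega\ge\mathbf 1\},\qquad T_A=\frac{\Omega_A+\sqrt{N\Omega_A}}2 .$$
On normalized instances, $\Omega_A$ is the quantity used in [5].

- **Definition 2:** A *certificate* is a vector $v\in\mathbb Z^M$ with $AA^Tv>\mathbf 0$. Its *weight* is $\|v\|_1$, and $K_A$ is the smallest weight of a certificate.

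- **Remark:** The numerators returned by [5] form a certificate, and so do the update counts of the Perceptron [15]. The theorem of Block and Novikoff [4, 13] therefore gives $K_A\le\Omega_A$, through an algorithm that is exponential in $L$. The identity matrix has $K_A=\Omega_A=N$. The regime of interest for [5] is $\Omega_A\gg N$.

- **Lemma 1 (variant of the normalization in [5]):** For every separable $A$ there is a normalized separable $\mathcal A\in\mathbb Q^{2M\times(N+p)}$ such that
  - $\Omega_A\le\Omega_{\mathcal A}\le\Omega_A+1$;
  - if $(v^+,v^-)$ is a certificate of $\mathcal A$, then $v^++v^-$ is a certificate of $A$;
  - if $v$ is a certificate of $A$, then $(v,v)$ is a certificate of $\mathcal A$.

  One can take $p=4$. With $p=O(\log L)$, the construction takes deterministic polynomial time.

- **Theorem 1 (upper bound):** Every separable $A$ has a nonnegative certificate of weight at most $T_A$. If $1/\varepsilon$ is a positive integer, a nonnegative certificate of weight at most $T_A+\varepsilon\Omega_A$, with at most $N+N/(8\varepsilon)$ nonzero entries, can be computed in time polynomial in $L$ and $1/\varepsilon$.

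- **Theorem 2 (lower bound):** For all $N\ge3$ and $W\ge2\cdot10^4N$, there is a separable $A$ with $N$ columns such that $W\le\Omega_A\le2W$ and
$$K_A>\frac{\Omega_A}2+\frac{\sqrt{N\Omega_A}}{30}.\tag{1}$$
Every certificate of $A$ has at least $2N/9$ entries that are at least $\Omega_A/(3N)$. For $N\ge7$, the instance is normalized.

- **Theorem 3 (below the threshold):** For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish normalized separable instances that have a nonnegative certificate of weight at most $\varepsilon\Omega_A$ from those that satisfy (1).

- **Theorem 4 (at the threshold):** Given a separable $A$, finding a certificate of weight at most $T_A$ is PLS-complete. For every fixed $0<\varepsilon<1$, it remains PLS-hard when $A$ is normalized and weight $T_A+\Omega_A^{1-\varepsilon}$ is allowed.

- **Corollary 1 (optimal output size):** Let $A$ be normalized and separable, with $\Omega_A\ge N$. In polynomial time one can compute $v\ge\mathbf 0$ with $AA^Tv>\mathbf 0$ and $v^TAA^Tv\le2M$, such that
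  - the entries of $v$ have common denominator $\lceil\sqrt{\Omega_A/M}\rceil$;
  - the nonzero numerators have total binary size $O(N\log(1+\Omega_A/N))$.

  On the normalized instances of Theorem 2, both bounds are optimal up to absolute constant factors.

- **Corollary 2 (limits on algorithms):** On the instances of Theorem 2, a method that starts at $x=\mathbf 0$ and adds or subtracts one row per update needs more than $\Omega_A/2+\sqrt{N\Omega_A}/30$ updates, however it chooses them. Moreover, the time in Theorem 1 cannot be made polynomial in $L$ and $\log(1/\varepsilon)$ unless all PLS problems are solvable in polynomial time.

To my knowledge, $K_A\le\Omega_A$ was the best general bound. Its standard tightness examples use orthonormal rows in dimension at least $\Omega_A$. So does the Euclidean lower bound of Kornowski and Shamir [11] for one-sided queries. With two-sided matrix-vector products and real coefficients, $\widetilde O(\Omega_A^{1/3})$ queries suffice [10]. Query counts do not bound $K_A$, and neither does the step count of the later path-following version [6] of the self-concordant Perceptron.

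Bounds on the weights of threshold gates, such as Håstad's [8], concern the separator $x$ itself. That quantity behaves differently. For normalized $A$, rounding $\sqrt N\omega$ gives an integer separator of norm $O(\sqrt{N\Omega_A})$, whereas a certificate may need weight $\Omega_A/2$.

Theorem 1 combines two known tools: the textbook proof of Perceptron convergence by distance to a scaled separator [7], and rounding with error $\sqrt N/2$ [2, 14]. The use of gap set cover to exclude small integer multiples in Theorem 3 comes from [1]. The main contributions are the constructions behind Theorems 2–4. These results concern the output, not the number of Newton steps or the precision of intermediate iterates. The best constant in front of $\sqrt{N\Omega_A}$ is left open.

Lemma 1 is proved in Appendix A, and the cited results used in the proofs are stated in Appendix B. The index $A$ is dropped when it is clear.

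## Proof

### Warm start (Theorem 1)

Let $\varepsilon\ge0$ and $t=\frac12+\varepsilon$. Let $\omega$ be the shortest vector with $A\omega\ge R^2\mathbf 1$, so that $\|\omega\|^2=R^2\Omega$. By Appendix B, one can compute $\alpha\ge\mathbf 0$ with at most $N$ nonzero entries such that $\omega=A^T\alpha$.

Round the nonzero entries of $t\alpha$ one at a time. Let $r\in\mathbb R^N$ be the error accumulated so far, $a$ the next row, and $f$ the fractional part of its coefficient. Then
$$(1-f)\|r-fa\|^2+f\|r+(1-f)a\|^2=\|r\|^2+f(1-f)\|a\|^2 .$$
So one of the two roundings increases $\|r\|^2$ by at most $R^2/4$. This yields $v\in\mathbb N^M$, with at most $N$ nonzero entries, such that $x=A^Tv$ satisfies
$$\|x-t\omega\|^2\le NR^2/4.\tag{2}$$

Now run the Perceptron from this point: while some row $a$ has $a\cdot x\le0$, add 1 to the corresponding entry of $v$. Each update satisfies
$$\|x+a-t\omega\|^2-\|x-t\omega\|^2=\|a\|^2+2a\cdot x-2t\,a\cdot\omega\le-2\varepsilon R^2.\tag{3}$$
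Hence (2) is preserved. Every $v\ge\mathbf 0$ satisfying (2) also satisfies
$$R^2\|v\|_1\le v^TA\omega=x\cdot\omega\le t\|\omega\|^2+\frac{R\sqrt N}2\|\omega\|=R^2(T+\varepsilon\Omega).\tag{4}$$

Each update raises the weight by 1. So the process stops, even for $\varepsilon=0$, at a certificate of weight at most $T+\varepsilon\Omega$. For $\varepsilon>0$, (2) and (3) allow at most $N/(8\varepsilon)$ updates. This bounds both the running time and the support. ∎

### A block in dimension three (Theorem 2)

For an integer $J\ge50$, put $D=4J+\frac14$ and
$$B_J=\begin{pmatrix}1&0&0\\-1&-1/D&2/D\\0&1&0\end{pmatrix}.$$

If $B_J\omega\ge\mathbf 1$, then $\omega_1\ge1$, $\omega_2\ge1$ and consequently $\omega_3\ge D+\frac12$. These three values are feasible. Thus $\Omega_{B_J}=(1+5/D^2)(D^2+D+9/4)$, which gives
$$D^2+1\le\Omega_{B_J}\le D^2+D+8.\tag{5}$$

For $v\in\mathbb Z^3$, let $y=v_1-v_2$ be the first coordinate of $B_J^Tv$. Then
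$$B_JB_J^Tv=\Big(y,\ \ \frac{5v_2}{D^2}-\frac{v_3}D-y,\ \ v_3-\frac{v_2}D\Big)^T.\tag{6}$$

**Lemma 2.** *If $v\in\mathbb Z^3$, $B_JB_J^Tv\ge\mathbf 0$ and $y\ge1$, then $v_1,v_2\ge D^2/4$ and*
$$\|v\|_1\ge\frac{D^2}2+\frac{5D}8+1 .$$

*Proof.* By (6), $5Dv_3\ge5v_2\ge D^2+Dv_3$. Hence $v_3\ge D/4=J+\frac1{16}$. As $v_3$ is an integer, $v_3\ge J+1=\frac D4+\frac{15}{16}$. Substituting this into $5v_2\ge D^2+Dv_3$ gives $v_2\ge\frac{D^2}4+\frac{3D}{16}$. Finally $v_1\ge v_2+1$, and the three bounds add up to the claim. ∎

Rounding $v_3$ up by less than one unit thus moves $v_1$ and $v_2$ by order $D$, that is, by order $\sqrt\Omega$. This is the source of the second term in (1).

Let $m=1$ if $N\le6$, and $m=\lfloor(N-4)/3\rfloor$ otherwise. In both cases $N/9\le m\le N/3$. Take the block diagonal matrix made of $m$ copies of $B_J$. If $N\ge7$, apply Lemma 1 with $p=4$. Add zero columns to reach $N$ columns.

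Minimum squared norms add over blocks. So (5), Lemma 1 and Lemma 2 give
$$mD^2\le\Omega\le m(D^2+D+9)\le m(D+1)^2,\qquad K\ge m\Big(\frac{D^2}2+\frac{5D}8\Big).$$
In particular $\sqrt{N\Omega}\le3m(D+1)$. Since $D>200$,
$$K-\frac\Omega2\ \ge\ m\Big(\frac D8-\frac92\Big)\ >\ \frac{m(D+1)}{10}\ \ge\ \frac{\sqrt{N\Omega}}{30}.\tag{7}$$

Before normalization, every certificate has $2m$ entries that are at least $D^2/4$. Normalization splits each entry in two, so $2m$ entries remain at least $D^2/8\ge\Omega/(9m)\ge\Omega/(3N)$.

Finally, choose the least $J\ge50$ with $mD^2\ge W$. The assumption on $W$ excludes $J=50$, so $m(D-4)^2<W$. Hence $W\le\Omega\le m(D+1)^2\le2W$. ∎

### Locking the blocks (Theorem 3)

The light vector $(J,J,1)$ almost certifies $B_J$: the first entry of (6) is zero and the other two are positive. An arbitrarily small perturbation can therefore decide whether a block is cheap or expensive. The reduction uses such a perturbation to make all blocks expensive unless the certificate encodes a small set cover.

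**Parameters.** Fix integers $h\ge5$ and $J\ge50$ with $3/D+4/h^2\le\varepsilon$. Take an instance of gap set cover (Appendix B) with gap $4h^2$, sets $U_1,\dots,U_n\subseteq\{1,\dots,\ell\}$ and target $1\le d\le n$. Put
$$g=4(n+\ell),\quad m=h^2g^2,\quad E=gD,\quad \tau=E^{-3},\quad W=2mD^2 .$$
Note that $E$ is an integer and $E^2=mD^2/h^2$.

**The unperturbed instance.** Let $A_0$ be block diagonal with the following blocks. The list also names the relevant coordinates of $x=A_0^Tv$.

- There are $m$ copies of $B_J$, with first coordinates $y_1,\dots,y_m$.
- There is one $n\times n$ identity block, with coordinates $k_1,\dots,k_n$.
- There is one *scale block*, with rows $(1,-\tau)$ and $(-1,\frac1E+\tau)$. If these rows have coefficients $w_1,w_2$, its coordinates are $u=w_1-w_2$ and $z=w_2/E-\tau u$.

For integer $v$, the numbers $y_i$, $k_j$ and $u$ are integers.

The vector $(1+2\tau E,\,2E)$ has product 1 with both rows of the scale block, and its squared norm is at most $4E^2+2$. The largest squared row norm of $A_0$ is $1+5/D^2$. With (5), this gives
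$$m(D^2+1)\le\Omega_{A_0}\le m(D^2+D+8)+4E^2+20g^2+2n+4.\tag{8}$$

**The perturbation.** Define the linear forms
$$f_i(u,k)=2\sum_{j:\,i\in U_j}k_j-u\quad(i\le\ell),\qquad f_i(u,k)=2du-\sum_jk_j\quad(\ell<i\le m).$$
Let $\Lambda=\lceil4nW\rceil$. Then $|f_i(u,k)|<\Lambda$ whenever $\|v\|_1\le W$. Let $S$ be the symmetric matrix of the quadratic form
$$x^TSx=2u\sum_jk_j+2\sum_iy_if_i(u,k)-\Lambda\Big(\sum_iy_i\Big)^2 .$$
Its row and column indexed by $z$ are zero, and
$$(Sx)_{y_i}=f_i(u,k)-\Lambda\sum_{i'}y_{i'},\qquad (Sx)_{k_j}=u\ \text{ when }y=\mathbf 0.\tag{9}$$

Put $A=A_0(I+\eta S)$. Keeping the notation $x=A_0^Tv$,
$$AA^Tv=A_0x+2\eta A_0Sx+\eta^2A_0S^2x.\tag{10}$$
Choose a rational $\eta>0$ of polynomial binary size with the following two properties.

1. *For every integer $v$ of weight at most $W$, each entry of (10) has the sign of its first nonzero term.* Let $\Delta$ be a common denominator of the three matrices $A_0S^jA_0^T$, $j=0,1,2$, and let $\Gamma\ge1$ bound their entries in absolute value. The nonzero entries of $A_0S^jx$ then have absolute value between $1/\Delta$ and $\Gamma W$. So $\eta\le1/(4\Delta\Gamma W)$ suffices.
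2. *$A$ is separable and $|\Omega_A-\Omega_{A_0}|\le1$.* If $\eta\|S\|<1$, multiplying by $I+\eta S$ changes $\Omega$ by a factor at most $\big(\frac{1+\eta\|S\|}{1-\eta\|S\|}\big)^2$. So it suffices that $\eta\|S\|\Omega_{A_0}$ be a small constant.

The reduction outputs the normalized matrix $\mathcal A$ given by Lemma 1. Let $N$ and $\Omega$ be its parameters. Then $N=3m+n+2+O(\log m)\le4m$, apart from finitely many inputs. Since $m\ge25g^2$, (8) gives
$$mD^2\le\Omega\le m(D^2+D+9)+4E^2\le W.\tag{11}$$
In particular $\sqrt{N\Omega}\le3m(D+1)$.

**If a cover with at most $d$ sets exists.** Let $k$ be its indicator vector. Use $(J,J,1)$ on every copy of $B_J$, and $(w_1,w_2)=(E^2+1,E^2)$ on the scale block. Then $y=\mathbf 0$, $u=1$ and $z=E-\tau$. The weight is at most $mD+n+2E^2+1\le W$.

The two entries of $A_0x$ in the scale block are $1-\tau z$ and $\tau(E-1/E-\tau)$, and both are positive. By (6), all other entries of $A_0x$ are positive too, except the entries $y_i=0$ and the entries $k_j=0$. On these, (9) shows that $A_0Sx$ equals $f_i(1,k)>0$ and $1$, respectively.

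By property 1, $v$ is a certificate of $A$. Lemma 1 then gives a nonnegative certificate of $\mathcal A$ of weight at most
$$3mD+4E^2\le\Big(\frac3D+\frac4{h^2}\Big)\Omega\le\varepsilon\Omega .$$

**If every cover needs more than $4h^2d$ sets.** By Lemma 1, it suffices to bound from below the weight of any certificate $v$ of $A$. By (11), the right side of (1) is less than $W$, so assume $\|v\|_1\le W$. Property 1 gives $A_0x\ge\mathbf 0$, and hence $y\ge\mathbf 0$ and $k\ge\mathbf 0$. It also gives
$$y_i=0\ \Longrightarrow\ f_i(u,k)\ge\Lambda\sum_{i'}y_{i'}.\tag{12}$$

The two rows of the scale block sum to $(0,1/E)$, and $S$ does not involve $z$. So the two corresponding entries of (10) sum to exactly $z/E$, which forces $z>0$. From $A_0x\ge\mathbf 0$ we get
$$\tau z\le u\le(1/E+\tau)z .$$
Therefore $u\ge1$ and $w_2\ge Ez\ge uE^2/(1+E^{-2})\ge u(E^2-1)$. The scale block thus has weight at least $u(2E^2-1)$. In particular $u\le W/E^2=2h^2$.

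Suppose that $y=\mathbf 0$. By (12), all $f_i(u,k)$ are nonnegative. The first $\ell$ of these inequalities say that the sets with $k_j\ge1$ form a cover. The others say that there are at most $2du\le4h^2d$ such sets. This is a contradiction.

So $\sum_iy_i\ge1$. Since $f_i(u,k)<\Lambda$, (12) now forces $y_i\ge1$ for every $i$. Lemma 2 applies to all $m$ copies of $B_J$, and
$$\|v\|_1\ge m\Big(\frac{D^2}2+\frac{5D}8\Big)+2E^2 .$$
By (11), $\|v\|_1-\Omega/2\ge m(D/8-9/2)$. The last two inequalities of (7) then give (1). ∎

### Local search (Theorem 4)

**Membership.** Separability can be checked in polynomial time. For separable $A$, take as feasible points the vectors $v\in\mathbb N^M$ satisfying (2) with $t=\frac12$. They have polynomial size by (4), and the rounding in Theorem 1 finds one of them. Take the weight as the objective to maximize, and the Perceptron updates as neighbours.

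By (3), neighbours are feasible, and each has a larger weight. So a local maximum has no violated row. It is a certificate, and its weight is at most $T$ by (4).

**Hardness.** Let $C$ be the $n\times n$ weight matrix of an instance of local max-cut (Appendix B). After adding a vertex if necessary, assume that vertex 1 is isolated. Let the integer $c\ge1$ be the larger of 1 and the largest row sum of $C$. Put
$$\eta=\frac1{100c^2},\qquad P=I+\eta C,\qquad H=P^2,\qquad\beta=H\mathbf 1 .$$
In the operator norm induced by $\|\cdot\|_\infty$,
$$\|H-I\|_\infty\le0.03,\qquad\|\eta^2C^2\|_\infty\le\eta/100 .$$
As $C$ has zero diagonal, the rows of $P$ satisfy $\|P_i\|^2=H_{ii}\le1+\eta/100$.

For a small $\rho>0$, let $A$ have the $2n$ rows
$$a_i^\pm=\big(\pm P_i,\ \rho(1\mp\beta_i)\big)\in\mathbb Q^{n+1}.$$
The vector $(P\mathbf 1,1/\rho)$ has product 1 with every row, so $A$ is separable. The reduction outputs its normalization $\mathcal A$, whose parameters are again written $N$, $\Omega$ and $T$. We have
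$$\rho^2\Omega\le(1+\eta/100+9\rho^2)(1+2n\rho^2)+\rho^2 .$$
For $n\rho^2\le1$, it follows that
$$\rho^2\big(T+\Omega^{1-\varepsilon}\big)\le\frac12+\frac\eta{200}+O\big(n\rho^2+\rho\sqrt N+\rho^{2\varepsilon}\big).$$
Here $N=n+O(\log L)$. So one can choose $\rho$ of polynomial binary size such that the right side is at most $\frac12+\frac\eta{100}$, and such that $6n\rho^2\le\frac\eta{100}$.

By Lemma 1, any allowed certificate of $\mathcal A$ yields a certificate $v$ of $A$ with $\rho^2\|v\|_1\le\frac12+\frac\eta{100}$. Let $v_i^\pm$ be the coefficient of $a_i^\pm$, and put
$$k=v^+-v^-,\qquad s=\rho^2(\mathbf 1^Tv-\beta^Tk),\qquad e=k-s\mathbf 1 .$$
Then $A^Tv=(Pk,s/\rho)$ and $a_i^\pm\cdot A^Tv=s\pm(He)_i$. So the certificate condition reads
$$\|He\|_\infty<s.\tag{13}$$

First, $s$ is very close to $\frac12$. By (13), $s>0$ and $\|e\|_\infty<s/0.97<1.04s$. Hence $\|k\|_\infty\le3s$ and $|\beta^Tk|\le6ns$. The definition of $s$ now gives $s(1-\frac\eta{100})\le\frac12+\frac\eta{100}$. At the isolated vertex, (13) says that $0<k_1<2s$, where $k_1$ is an integer. Together,
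$$\frac12<s\le\frac12+\frac\eta{50}.$$

Second, $k$ encodes a cut. Indeed $-0.04s<k_i<2.04s$, so $k\in\{0,1\}^n$. Put $\sigma=2k-\mathbf 1=2e+(2s-1)\mathbf 1$.

Third, this cut is locally optimal. By (13),
$$\|H\sigma\|_\infty<2s+1.03(2s-1)<1+\eta/10 .$$
On the other hand, expanding $H$ gives
$$\sigma_i(H\sigma)_i\ge1+2\eta\,\sigma_i(C\sigma)_i-\eta/100 .$$
So the integer $\sigma_i(C\sigma)_i$ is less than 1, and hence at most 0, for every $i$. Thus $\sigma$ solves the local max-cut instance. The same reduction covers the smaller bound $T$. ∎

## Proof of corollaries

### Binary size

Apply Theorem 1 with $\varepsilon=1/8$ and call the certificate $w$. It has at most $2N$ nonzero entries. Since $\Omega\ge N$, (4) and (2) give
$$\|w\|_1\le\tfrac98\Omega,\qquad\|A^Tw\|\le\tfrac98\sqrt\Omega .$$
With $Q=\lceil\sqrt{\Omega/M}\rceil$, the vector $v=w/Q$ satisfies $v^TAA^Tv\le\frac{81}{64}M\le2M$. By concavity, $\sum_i\log_2(1+w_i)\le2N\log_2(1+\Omega/N)$, which bounds the size of the numerators.

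Conversely, take a normalized instance from Theorem 2. Let $v\ge\mathbf 0$ satisfy $AA^Tv>\mathbf 0$ and $v^TAA^Tv\le2M$, and let $Q$ be a common denominator of its entries. Then $Qv$ is a certificate. With $\omega$ as in the warm start, the Cauchy–Schwarz inequality gives
$$\Omega/2<Q\,\mathbf 1^Tv\le Q\,v^TA\omega\le Q\sqrt{2M\Omega}.$$
Thus $Q>\sqrt{\Omega/(8M)}$. By Theorem 2, the numerators also occupy at least $\frac{2N}9\log_2\frac\Omega{3N}$ bits. ∎

### Limits on algorithms

If $j$ additions or subtractions of rows produce a separator, their signed counts form a certificate of weight at most $j$. So the first statement follows from (1).

For the second, take $\varepsilon=1/\lceil\Omega\rceil$. Then $\log(1/\varepsilon)$ is polynomial in $L$, and $\varepsilon\Omega\le1\le\sqrt\Omega$. The assumed algorithm would find a certificate of weight at most $T+\sqrt\Omega$ in polynomial time. This task is PLS-hard by Theorem 4. ∎

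## Appendix A: Normalization

The idea of padding each row with coordinates of opposite signs is taken from [5]. The version in [5] then divides different rows by different numbers, which changes the certificates. Lemma 1 uses a single divisor.

Scaling $A$ changes neither $\Omega_A$ nor the certificates. So assume that $A$ is integral and $R\ge3\Omega_A\ge3$. Put $r=\lceil R\rceil$. Then
$$1\le r^2/R^2\le1+3/R\le1+1/\Omega_A .$$

For each row $A_i$, write $r^2-\|A_i\|^2=\|g_i\|^2$ with $g_i\in\mathbb Z^p$. Lagrange's four-square theorem allows $p=4$. For a deterministic algorithm, subtract the largest possible square repeatedly. Each subtraction replaces an integer $q$ by at most $2\sqrt q$, so $p=O(\log L)$ squares suffice.

Let $\mathcal A$ have the rows $(A_i,\pm g_i)/r$, which have norm 1. The two constraints $(A_ix\pm g_i\cdot\xi)/r\ge1$ imply $A_ix\ge r$, and they are equivalent to it when $\xi=\mathbf 0$. Hence $\Omega_{\mathcal A}=\Omega_Ar^2/R^2$, which lies in $[\Omega_A,\Omega_A+1]$.

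For any $(v^+,v^-)$, the two entries of $\mathcal A\mathcal A^T(v^+,v^-)$ that come from row $i$ have mean $A_iA^T(v^++v^-)/r^2$. When $v^+=v^-$, both entries equal this mean. This proves the two statements on certificates. ∎

## Appendix B: Results used without proof

**Quadratic programming [12].** A convex quadratic program with rational data can be solved exactly in polynomial time. So the vector $\omega$ of the warm start and the number $\Omega_A$ are rational and computable in polynomial time. The optimality conditions put $\omega$ in the cone of the rows. A basic solution of $A^T\alpha=\omega$, $\alpha\ge\mathbf 0$ has at most $N$ nonzero entries and is found by linear programming.

**Gap set cover [3].** Fix any constant $\gamma\ge1$. Given a set system and an integer $d$, it is NP-hard to distinguish the case where at most $d$ sets cover the ground set from the case where every cover uses more than $\gamma d$ sets.

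**Local search [9, 16].** PLS consists of the search problems that reduce in polynomial time to finding a local optimum, where solutions have polynomial size and where feasibility, an initial solution, the objective and an improving neighbour (if one exists) are computable in polynomial time.

Local max-cut is PLS-complete. Its input is a symmetric matrix $C$ with zero diagonal and nonnegative integer entries written in binary. The task is to find $\sigma\in\{-1,1\}^n$ with $\sigma_i(C\sigma)_i\le0$ for all $i$, that is, a cut that cannot be improved by moving one vertex.
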